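\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Pot}{\mathcal{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xd}{\dot{\x}}
\newcommand{\xdd}{\ddot{\x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
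\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Classical Fabrics Optimize Up to the Energy Bound\\[4pt]
\large One mass matrix for all $C^2$-bounded potentials and most starts from rest}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimization fabric is a task-independent second-order system that minimizes a potential once it is forced by that potential and damped. The published guarantees are local. Energy sets a global limit: a passive system released from rest cannot get below the lowest value of the potential on the component of the initial sublevel set in which it starts. We show that the simplest fabrics, classical mechanical systems, can approach this limit with a mass matrix that does not depend on the potential.

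Fix a bounded open subset of $\R^n$ with $n\ge2$, a damping rate $\beta>0$, a bound $C$ and a tolerance $\eps$. We construct a smooth complete Riemannian metric, equal to a constant multiple of the identity outside a set of volume $\eps$, with the following property. For every potential of $C^2$ norm at most $C$, the heavy ball released from rest ends within $\eps$ of the limit. This holds for all starts at which the gradient has norm at least $\eps$, apart from a potential-dependent set of volume $\eps$. The system has no bending term, no velocity-dependent metric, no noise and no auxiliary state. The exceptional set cannot be removed, and no metric gives gradient flow the same property. This is an existence theorem, and we make no claim of efficiency.
\end{abstract}

\section{Introduction}

Optimization fabrics \cite{fabrics} divide the motion of a robot between a fabric, which all tasks share, and a potential, which states the current task. The hope behind this division is that a good fabric can do the navigating, so that the potential may be naive. The theory so far supports only a local version of that hope. A damped fabric loses energy and comes to rest, but nothing says in which well. This paper asks how good the final state can be when the fabric is chosen before the task is known.

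There is one evident obstruction. A passive system released from rest at $\x_0$ never leaves the set $\{\psi\le\psi(\x_0)\}$. It therefore cannot beat the infimum $A_\psi(\x_0)$ of the potential $\psi$ over the path component of $\x_0$ in that set. We call this the \emph{energy bound}. It is the global infimum whenever the sublevel set is path connected. One expects further obstructions, since the component may be a maze with many wells whose shape the fabric does not know.

We prove that, up to arbitrarily small errors, there are none, even for the classical system
\begin{equation}\label{eq:classical}
\M(\x)\xdd+\f_e(\x,\xd)=-\partial_\x\psi-\beta\,\M(\x)\xd ,
\end{equation}
whose left side is the Euler--Lagrange expression of $\frac12\xd^T\M\xd$. Let the space be a bounded open subset of $\R^n$ with $n\ge2$, and fix $\beta$, $C$ and $\eps$. Theorem~\ref{thm:main} gives one mass matrix $\M$ such that, for every $\psi$ of $C^2$ norm at most $C$, the solution released from rest satisfies
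\[
\limsup_{t\to\infty}\psi(\x(t))\le A_\psi(\x_0)+\eps
\]
for all $\x_0$ with $\|\partial_\x\psi(\x_0)\|\ge\eps$ outside a set of volume $\eps$. Classical systems belong to each of the Lagrangian, Finsler, geometric and conservative classes of \cite{fabrics}. The theorem thus identifies, in this approximate sense, the best outcome from rest for all of these classes.

\subsection{Related work: Local guarantees and sources of global ones}

The convergence statements for fabrics concern critical points, local minima or zeros of the forcing term \cite{fabrics,geometric,medium}. Spahn et al.\ \cite{dynamic} identify local minima as a limitation and bring in a global planner. Finsler energies and bending were introduced because classical systems are restrictive tools for modular design \cite{geometric}. We do not dispute that. Our result shows that the restriction does not limit how deep a well can be found from rest.

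Potential field methods \cite{khatib} have the same difficulty. Navigation functions \cite{rk} remove it by tailoring the potential to a known environment and goal. Here the potential is given, and may encode obstacles of which the metric knows nothing.

Equation~\eqref{eq:classical} is the heavy ball \cite{polyak} on a Riemannian manifold. The use of inertia to explore several wells is old \cite{griewank,agr}. Energy-conserving descent \cite{ecd} makes the kinetic term depend on the objective and relies on a mixing hypothesis. Jacobsen et al.\ \cite{dims} sample minima by dissipative motion in a geometry derived from the loss. Annealing diffusions \cite{gh} have global guarantees, but draw energy from noise and follow a cooling schedule. We know of no earlier global guarantee for \eqref{eq:classical} with a metric independent of the objective.

We borrow two ideas. One is that a mechanical system can carry out a computation \cite{ft,moore,tao}. In those works the designer chooses all the forces, whereas our input is an unknown force that acts on the machine throughout. The other is to treat a degenerate inverse metric as a regular limit of Hamiltonian systems, as in sub-Riemannian geometry \cite{montgomery}.

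\subsection{Infinite mass: A simple example of guidance and memory}

Consider a planar particle with unit mass along $x_1$ and infinite mass along $x_2$. It slides along a line $x_2=\mathrm{const}$ whatever the potential does. Its transverse momentum still obeys $\dot p_2=-\partial_{x_2}\psi$, and so records the force it has resisted. If the transverse mass becomes finite over a short stretch, that record turns into a displacement. Lines at different heights can then be led to different places, so the particle has measured the gradient and branched on the result.

The difficulty in repeating this is that undamped classical motion preserves phase volume. Trajectories cannot be attracted to a track, and squeezing their positions inflates their momenta, which would spoil the next measurement. We never remove this momentum. Instead we make each measuring site so much heavier than its predecessors that the inherited momentum produces almost no velocity there.

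\subsection{Overview of the paper}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:components} builds mechanical components from degenerate inverse metrics. Section~\ref{sec:plans} designs a finite search that uses only what those components can measure. Section~\ref{sec:main} assembles the components so that they perform the search, and proves the main theorem. Section~\ref{sec:limits} shows that the exceptional set and inertia are both necessary.

\section{Preliminaries}\label{sec:prelim}

\subsection{Spaces and notation}

Throughout, $\X\subset\R^n$ is bounded and open, $n\ge2$, $C\ge1$ and $0<\eps<1$. Let $\Pot_C$ be the set of $\psi\in C^2(\R^n)$ for which $|\psi|$, $\|\partial_\x\psi\|$ and the operator norm of $\partial^2_{\x\x}\psi$ are everywhere at most $C$. With $\G=\M^{-1}$ and $\p=\M\xd$, Equation~\eqref{eq:classical} reads
\begin{equation}\label{eq:ham}
\xd=\G\p,\qquad \dot\p=-\tfrac12\partial_\x(\p^T\G\p)-\partial_\x\psi-\beta\p .
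\end{equation}
This makes sense for any smooth positive \emph{semi}definite matrix field $\G$, which we call a \emph{cometric}. The energies $K=\frac12\p^T\G\p$ and $E=K+\psi$ satisfy
\begin{equation}\label{eq:energy}
\dot E=-2\beta K .
\end{equation}
A start from rest has $\p=\mathbf 0$ and energy $E_0=\psi(\x_0)$, so $K\le2C$ at all times. If $\G$ is the inverse of a complete metric, the solution therefore exists for all $t\ge0$. Without damping, $K$ is the following function of position, and we give its logarithmic gradient a name:
\[
K(\x)=E_0-\psi(\x),\qquad \g(\x)=\partial_\x\log K=-\partial_\x\psi/K .
\]

A box with unit axis $\e$ has orthonormal coordinates $(\sigma,\y)\in\R\times\R^{n-1}$, with $\sigma$ along $\e$. The conjugate momenta are $(p_\sigma,\p_\y)$, and $\g_\perp$ is the $\y$-component of $\g$. We fix a smooth even cutoff $\chi\ge0$ that equals $1$ on $[-\frac34,\frac34]$ and vanishes outside $(-1,1)$.

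\begin{definition}[Accessible value]
For $E\ge\psi(\x)$, let $A_\psi(\x,E)$ be the infimum of $\psi$ over the points joined to $\x$ by a path in $\X\cap\{\psi\le E\}$. For $E<\psi(\x)$ set $A_\psi(\x,E)=\psi(\x)$. This function is nonincreasing in $E$. The \emph{energy bound} is $A_\psi(\x_0)=A_\psi(\x_0,\psi(\x_0))$.
\end{definition}

Any system that starts from rest and does not increase the sum of $\psi$ and a nonnegative kinetic energy satisfies $\psi(\x(t))\ge A_\psi(\x_0)$ for all $t$.

\subsection{A taxonomy of components}

The cometric will be a sum of terms of four kinds.
\begin{enumerate}
\item A \emph{cell} lets the particle fall freely and gain kinetic energy.
\item A \emph{road} collects it from a \emph{window} and carries it along an arc.
\item A \emph{junction} measures $\g_\perp$ and sends it to one of several windows.
\item A \emph{terminal} holds it while damping removes its kinetic energy.
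\end{enumerate}
In the plane we also need \emph{crossings} of roads.

\section{Degenerate cometrics and their components}\label{sec:components}

In this section $\kappa>0$ is a fixed lower bound on kinetic energy. All estimates are uniform over $\psi\in\Pot_C$. Unless we say otherwise, constants in $O(\cdot)$ depend only on $n$, $C$, $\kappa$ and fixed cutoff functions.

\subsection{Three basic lemmas}

\begin{lemma}[Perturbation]\label{lem:perturb}
Fix $\G$, $\beta\ge0$, a time $T$ and a compact set $\Omega\subset\X\times\R^n$. Suppose $\beta'\to\beta$ and $\G'\to\G$ in $C^1$ on compact sets. Then the solutions of \eqref{eq:ham} for $(\G',\beta')$ converge to those for $(\G,\beta)$ with the same initial state. The convergence is uniform over $\psi\in\Pot_C$ and over unperturbed solution segments that lie in $\Omega$ and last at most $T$.
\end{lemma}
\begin{proof}
Near $\Omega$, the unperturbed vector field has a Lipschitz constant independent of $\psi$. The difference of the two fields does not involve $\psi$ and tends to zero uniformly there. Apply Gr\"onwall's inequality.
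\end{proof}

\begin{lemma}[Guidance]\label{lem:guide}
Suppose $\G=f\V\V^T$ on an open set, with $f>0$ and $\V$ a nonvanishing smooth vector field. While $\kappa\le K\le2C$, a solution of \eqref{eq:ham} in that set follows an integral curve of $\V$ without reversing, at speed $\sqrt{2Kf}\,\|\V\|$. On each compact subset, $\|\dot\p\|\le c(1+\|\p\|)$ with $c$ independent of $\psi$.
\end{lemma}
\begin{proof}
We have $\xd=f(\p^T\V)\V$ and $K=\frac12f(\p^T\V)^2$. Hence $\p^T\V$ keeps its sign and is bounded on compact subsets. The equation for $\dot\p$ is affine in $\p$ once the factors $\p^T\V$ are regarded as bounded coefficients.
\end{proof}

\begin{lemma}[Passage]\label{lem:passage}
On the box $0\le\sigma\le h$, $\|\y-\y_0\|_\infty\le h/8$, suppose that $\kappa\le K\le2C$ and
\[
\G=\mu\big[\e\e^T+b(\sigma)(\I-\e\e^T)\big],\qquad \mu>0,\quad 0\le b\le b_{\max}.
\]
Consider an undamped solution starting at $(0,\y_0)$ with $p_\sigma>0$, and put $\bpi=\sqrt\mu\,\p_\y$. If $h$ and $\|\bpi(0)\|$ are small in terms of $n,C,\kappa,b_{\max}$, the solution crosses the box in time $O(h/\sqrt\mu)$ and
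\begin{equation}\label{eq:passage}
\frac{d\bpi}{d\sigma}=-\frac{\partial_\y\psi}{v},\qquad
\frac{d\y}{d\sigma}=\frac{b\,\bpi}{v},\qquad
v=\sqrt{2K-b\|\bpi\|^2}\ge\sqrt\kappa .
\end{equation}
In particular $\bpi-\bpi(0)=O(h)$ and $\y-\y_0=O\big(h\|\bpi(0)\|+h^2\big)$, with constants that may also depend on $b_{\max}$ but not on $\mu$.
\end{lemma}
\begin{proof}
While the solution is in the box and $b\|\bpi\|^2\le\kappa$, conservation of energy gives $\sqrt\mu\,p_\sigma=v\ge\sqrt\kappa$. Then $\dot\sigma=\sqrt\mu\,v$, $\dot\y=\sqrt\mu\,b\bpi$ and $\dot\bpi=-\sqrt\mu\,\partial_\y\psi$, which gives \eqref{eq:passage}. Integration gives the two estimates. For small $h$ and $\|\bpi(0)\|$, these keep the solution away from the sides of the box and keep $b\|\bpi\|^2<\kappa$ up to $\sigma=h$.
\end{proof}

\subsection{Roads}\label{sec:roads}

A \emph{mouth} is a box $Z=[0,h]\times W'$, where $W'$ is a closed $(n-1)$-cube centered at $\y=\mathbf 0$, together with a smaller concentric closed cube $W$ called its \emph{window}. Let $\gamma$ be a smooth embedded arc that runs along the axis of $Z$, leaves $Z$ for good, and ends with a straight segment. Choose a small tube radius $\rho>0$ and an accuracy $\rho_1\in(0,\rho/2)$.

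On $Z$, let $\V=(1,-\lambda(\sigma)\y)$, where $\lambda\ge0$ is smooth and supported in $(h/3,2h/3)$. On the rest of the $\rho$-tube around $\gamma$, let $\V$ be the unit tangent at the nearest point of $\gamma$. We take $\int\lambda$ so large that the integral curves starting in $\{0\}\times W$ come within $\rho_1/2$ of the axis by $\sigma=2h/3$. From there on they keep a constant distance from $\gamma$, because $\V$ is orthogonal to the direction of the nearest point.

Choose a smooth $f\ge0$, supported in $Z$ and the tube, with two properties. It is positive on $(0,2h/3]\times W$ and on the remaining part of the $\frac34\rho$-tube, excluding the final cross-section. It equals $\chi(\dist(\cdot,\gamma)/\rho)$ between $Z$ and the final segment. The \emph{road} along $\gamma$ is the term $f\V\V^T$, extended by zero.

\subsection{Junctions and terminals}

Fix a smooth $b\ge0$ with compact support in $(0,1)$ and $\int_0^1sb(s)\,ds=2$. A \emph{junction} with center $\z$, axis $\e$, size $\ell$ and parameter $\mu\in(0,1]$ occupies the box $[-2\ell,5\ell]\times[-\ell,\ell]^{n-1}$, with origin at $\z$. Its term is
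\begin{equation}\label{eq:junction}
\zeta(\x)\big[\alpha(\sigma)\,\e\e^T+\mu\,b(\sigma/\ell)(\I-\e\e^T)\big].
\end{equation}
The smooth cutoff $\zeta\ge0$ is positive exactly on $(-2\ell,3\ell)\times(-\ell,\ell)^{n-1}$ and equals $1$ on $[-\ell,2\ell]\times[-\ell/2,\ell/2]^{n-1}$. The smooth profile $\alpha$ takes values in $[\mu,1]$, equals $\mu$ on $[0,\ell]$, and equals $1$ outside $(-\ell^2,\ell+\ell^2)$. A \emph{terminal} is defined in the same way with $b=0$.

\begin{lemma}[Reading]\label{lem:read}
There is $c_1=c_1(n,C,\kappa)$ such that the following holds for all small $\ell$ and all $\mu$. Suppose $\kappa\le K\le2C$ on a junction. Let an undamped solution arrive at $\sigma=-\ell$ with $p_\sigma>0$, $\|\y\|\le\ell^3$ and $\sqrt\mu\,(\|\p\|+1)\le\ell^2$. Then it reaches $\sigma=2\ell$, moving forward, with
\[
\|\y-\ell^2\g_\perp(\z)\|\le c_1\ell^3 .
\]
The transit time and the final momentum are bounded in terms of $n,C,\kappa,\ell,\mu$.
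\end{lemma}
\begin{proof}
For $\sigma\notin(0,\ell)$, the position $\y$ is constant, $\dot\sigma=\sqrt{2K\alpha}$ and $\dot\p_\y=-\partial_\y\psi$. So $\p_\y$ changes by $O(\ell)$ on $[-\ell,-\ell^2]$ and by $O(\ell^2/\sqrt\mu)$ on $[-\ell^2,0]$. At $\sigma=0$ we therefore have $\bpi=O(\ell^2)$. On $[0,\ell]$, Lemma~\ref{lem:passage} gives $\bpi=O(\ell)$ and hence $v=\sqrt{2K(\z)}+O(\ell)$. Also $\partial_\y\psi=\partial_\y\psi(\z)+O(\ell)$. Integrating \eqref{eq:passage} yields
\[
\bpi(\sigma)=-\frac{\sigma\,\partial_\y\psi(\z)}{\sqrt{2K(\z)}}+O(\ell^2),\qquad
\y(\ell)=\y(0)+\frac{\g_\perp(\z)}2\int_0^\ell\sigma\,b(\sigma/\ell)\,d\sigma+O(\ell^3).
\]
The integral equals $2\ell^2$. The bounds on time and momentum follow from the same formulas.
\end{proof}

\subsection{Crossings in the plane}

\begin{lemma}[Crossing]\label{lem:cross}
Let $n=2$. Suppose two roads have the terms $\chi(x_2/\rho)\e_1\e_1^T$ and $\chi(x_1/\rho)\e_2\e_2^T$ on the square $\|\x\|_\infty\le4\rho$. Their sum has smooth modifications inside the square, indexed by $\omega\in(0,\rho)$ and independent of $\psi$, with the following property.

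For every $P$ there are $P'$, $c$ and $\omega_0>0$ such that the following holds for $\omega<\omega_0$. Suppose $\kappa\le K\le2C$ on the square, and an undamped solution enters along either road with offset at most $\rho/2$ from its axis and with $\|\p\|\le P$. Then it leaves on the opposite side with $\|\p\|\le P'$ and with its offset changed by at most $c\sqrt\omega$. For fixed $\omega$ the transit time is bounded.
\end{lemma}
\begin{proof}
Choose a smooth width $w(s)\in[\omega,\rho]$ that equals $\omega$ for $|s|\le2\rho$ and $\rho$ for $|s|\ge3\rho$. Choose a smooth $a(s)\in[\omega^3,1]$ that equals $\omega^3$ for $|s|\le\omega$ and $1$ for $|s|\ge2\omega$. In the coordinates $(s,Y)=(x_1,x_2/w(x_1))$, replace the horizontal term by $a(s)\chi(Y)\,\partial_s\partial_s^T$. Modify the vertical term symmetrically. The two now overlap only in $\|\x\|_\infty\le\omega$.

Take a horizontal solution, and let $p_Y=wp_2$ be the momentum conjugate to $Y$. For $|s|\ge\omega$, $Y$ is constant, $|\dot s|=\sqrt{2Ka}$ and $\dot p_Y=-w\,\partial_{x_2}\psi$. The total change of $p_Y$ there is $O(\rho^2+\omega^2/\omega^{3/2})$, which is bounded independently of $\omega$.

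For $|s|\le\omega$ and $|Y|\le\frac34$, the cometric is $\omega^3\big[\e_1\e_1^T+\chi(x_1/\omega)\e_2\e_2^T\big]$. Apply Lemma~\ref{lem:passage} with $h=2\omega$, $\mu=\omega^3$ and $\pi=\sqrt\omega\,p_Y$. With constants depending also on $P$ and $\rho$, the position $x_2$ changes by $O(\omega^{3/2})$ and $\pi$ by $O(\omega)$. So both $Y$ and $p_Y$ change by $O(\sqrt\omega)$. At the exit, $x_2=\rho Y$, $p_2=p_Y/\rho$ and $|p_1|=\sqrt{2K}$.
\end{proof}

\subsection{Cells}

Fix $\theta\in(0,\frac14)$ and take a coordinate cube of small side $r$. Its \emph{core} and its \emph{cell} are the concentric closed cubes of sides $r-10r^2$ and $r-2r^2$. Let $\sigma_i$ be the signed distance of $x_i$ from the range of the core in coordinate $i$, negative inside. The term of the cell is
\[
\sum_{i=1}^n b_1(\sigma_i)\prod_{j\ne i}b_0(\sigma_j)\;\e_i\e_i^T .
\]
Here $b_0$ is smooth and nonincreasing, equals $1$ on $(-\infty,0]$, and vanishes on $[r^2,\infty)$. The smooth function $b_1\ge0$ equals $1$ on $(-\infty,r^2]$ and is positive exactly on $(-\infty,2r^2)$. The term equals $\I$ on the core. Over a face with outward normal $\e$ it equals $b_1(\sigma)\e\e^T+b_0(\sigma)(\I-\e\e^T)$.

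Cut each face of the core into congruent $(n-1)$-cubes, called \emph{tiles}, of side $s\in[r^{3/2},2r^{3/2}]$. Over each tile place a mouth with $r^2\le\sigma\le4r^2$, whose cubes $W\subset W'$ are concentric with the tile and have sides $(1-\theta)s$ and $(1-\theta/2)s$. These mouths are disjoint. The point $\sigma=\frac92r^2$ on the axis of a mouth, just outside the cell, is its \emph{base point}.

\begin{lemma}[Fall]\label{lem:fall}
Put $\delta=\theta\eps r/12$. For all $r$ small in terms of $n,C,\eps,\theta$, and each $\psi\in\Pot_C$, there is a subset of the core of volume at most $c_n\theta r^n$ with the following property, where $c_n$ depends only on $n$. From any other $\x_0$ in the core with $\|\partial_\x\psi(\x_0)\|\ge\eps$, the undamped solution released from rest enters the window of a mouth, moving outward. Its travel time and momentum are $O(\sqrt r)$, and $K\ge3\delta$ within distance $r^{3/2}$ of that mouth.
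\end{lemma}
\begin{proof}
Constants in this proof depend on $n,C,\eps,\theta$. Let $\w$ be the gradient of $\psi$ at the center of the core. We may assume $\|\w\|\ge\eps/2$, since otherwise there is no such $\x_0$. Discard the points within $\theta r$ of the boundary of the core. Also discard those whose ray in the direction $-\w$ leaves the core within $\theta s$ of the relative boundary of a tile. These exit points have area at most a dimensional constant times $\theta r^{n-1}$, and the rays have length at most $\sqrt n\,r$ in the core. This gives the volume bound.

For a remaining $\x_0$, let $\e$ be the outward normal of the face that its ray meets. The ray advances at least $\theta r$ along $\e$, so $-\w^T\e\ge\theta\|\w\|/\sqrt n$. It stays at distance at least $\theta s\gg r^2$ from the other faces. In the core $\xdd=-\w+O(r)$, so
\[
\x(t)=\x_0-\tfrac12t^2\w+O(rt^2),\qquad \p(t)=-t\w+O(rt).
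\]
The solution therefore leaves through the same face, within $O(r^2)$ of the exit point of the ray. The exit time and $p_\sigma$ are of exact order $\sqrt r$, and $\p=O(\sqrt r)$.

In the layer $0\le\sigma\le r^2$ we have $\dot\sigma=p_\sigma$ and $\dot p_\sigma=-\frac12b_0'\|\p_\y\|^2-\partial_\sigma\psi>0$. So the layer is crossed in time $O(r^{3/2})$. Meanwhile $\p_\y$ stays $O(\sqrt r)$ and $\y$ moves by $O(r^2)\ll\theta s$. The solution thus enters a window, where $p_\sigma=\sqrt{2K}=O(\sqrt r)$. Finally, $\psi$ has dropped by at least $\theta r\eps/2-O(r^2)$, and it varies by $O(r^{3/2})$ within $r^{3/2}$ of the mouth.
\end{proof}

\section{Search plans}\label{sec:plans}

A junction measures $\g=\partial_\x\log K$, so a search built from junctions can estimate ratios of kinetic energies. We show that these ratios suffice both to avoid stalling and to recognize the lowest point visited.

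\subsection{Searching an unknown sublevel set}

\begin{definition}[Plan]
A \emph{plan} with base point $\z$ and resolution $q$ is a finite rooted tree with the following data. Each node $\nu$ has a center $\z_\nu$, and a path leading to $\z_\nu$ from the center of its parent, or from $\z$ if $\nu$ is the root. Each internal node has a coordinate axis, and one child for every $\jj\in\mathbb Z^{n-1}$ with $\|\jj\|_\infty\le1+C/(\kappa q)$.

Given $\psi$ and $E_0$, a \emph{run} starts at the root and passes from each internal node $\nu$ to a child $\jj$ with $\|\g_\perp(\z_\nu)-q\jj\|_\infty\le q/2$. Such a child exists if $K(\z_\nu)\ge\kappa$.
\end{definition}

\begin{proposition}[Search]\label{prop:search}
Let $\U\subset\X$ be open, $\z\in\U$, $0<\delta\le1$ and $\kappa=\delta^2/(64C)$. For all sufficiently small $q$ and $d$, with $2Cd\le\kappa$, there is a plan with base point $\z$ and paths in $\U$ that has the following properties. For every $\psi\in\Pot_C$ and $E_0\le C$ with $K(\z)\ge\delta$, every run reaches a leaf, and:
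\begin{enumerate}
\item $K\ge3\kappa$ within distance $d$ of the paths of the run;
\item the center $\z^*$ of the leaf satisfies $\psi(\z^*)\le\psi(\x)+2\delta$ for every $\x$ that is joined to $\z$ by a path in $\U\cap\{K\ge2\delta\}$.
\end{enumerate}
The centers can be chosen distinct from one another and from any given finite set.
\end{proposition}
\begin{proof}
The nonempty compact subsets of a bounded set are totally bounded in the Hausdorff metric. So there are finitely many polygonal paths from $\z$ in $\U$, the \emph{candidates}, such that every path from $\z$ in $\U$ is within Hausdorff distance $\delta/C$ of one of them. Let $\Lambda$ bound their lengths, and subdivide them into steps of length at most $d$.

Explore the candidates in turn. On a candidate with vertices $\w_0=\z,\w_1,\dots$, start with $\hat\varphi(\w_0)=0$. At $\w_i$, take two readings $q\jj$ with axes $\e_1$ and $\e_2$, at centers within $d$ of $\w_i$. Together they give an estimate $\hat\g_i$ of all coordinates of $\g(\w_i)$. Set
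\[
\hat\varphi(\w_{i+1})=\hat\varphi(\w_i)+\hat\g_i^T(\w_{i+1}-\w_i),
\]
and advance to $\w_{i+1}$ if $\hat\varphi(\w_{i+1})\ge\log(\delta/2C)-1$. If this test fails, or the candidate ends, walk back along it to $\z$. After the last candidate, walk along the appropriate candidate to a visited vertex with largest $\hat\varphi$, and stop at a center within $d$ of it.

The number of readings is bounded whatever their values, so the procedure unrolls into a plan. Its paths consist of these walks and of segments between vertices and centers. They lie in $\U$ for small $d$, and the centers can be chosen distinct.

Let $\varphi=\log(K/K(\z))$, $L=C/\kappa+C^2/\kappa^2$ and $\varsigma=\delta/(8C)$. Where $K\ge\kappa$, the derivative of $\g$ has norm at most $L$. Take $q$ and $d$ so small that $\Lambda(\sqrt n+1)(q+Ld)\le\varsigma$. We claim that $K\ge4\kappa$ at every visited vertex, and that $|\hat\varphi-\varphi|\le\varsigma$ at every tested vertex.

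The claim holds at $\z$. If $K(\w_i)\ge4\kappa$, then $K\ge3\kappa$ within $2d$ of $\w_i$. Each coordinate of $\hat\g_i$ is then in error by at most $q/2+Ld$. The next step adds at most $(\sqrt n+1)(q+Ld)\|\w_{i+1}-\w_i\|$ to the error in $\hat\varphi$, so the total along a candidate is at most $\varsigma\le1$. If $\w_{i+1}$ is visited, then $\varphi(\w_{i+1})\ge\log(\delta/2C)-2$, and so
\[
K(\w_{i+1})\ge\frac{\delta^2}{2e^2C}\ge4\kappa .
\]
This proves the claim by induction, and with it (1).

A path as in (2) is close to a candidate on which $K\ge\delta$. Since $K(\z)\le2C$, that candidate has $\varphi\ge\log(\delta/2C)$ and is visited entirely. It has a vertex with $\psi\le\psi(\x)+\delta+Cd$. At the vertex finally selected, $K$ is at least $e^{-2\varsigma}$ times its largest visited value, so it falls short of that value by at most $4C\varsigma=\delta/2$. Hence $\psi(\z^*)\le\psi(\x)+\frac32\delta+2Cd\le\psi(\x)+2\delta$.
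\end{proof}

\subsection{Comparison with the energy bound}

The search must avoid the cells, and it needs an energy margin. The next two lemmas show that neither requirement costs much. For the first, it matters that a fall gains energy of order $r$ while a detour costs only order $r^2$.

\begin{lemma}[Detours]\label{lem:detour}
Take finitely many disjoint closed cubes in $\X$ of side at most $r$, and a path in $\X\cap\{\psi\le E\}$ that starts outside them, where $\psi\in\Pot_C$. There is a path in $\X\cap\{\psi\le E+Cnr^2\}$ with the same start that avoids their interiors and ends within $\sqrt n\,r$ of the original endpoint.
\end{lemma}
\begin{proof}
Any point on the boundary of a cube can be joined along the boundary to a fixed minimizing vertex of an affine function, without increasing that function. To do so, hold one extreme coordinate fixed while moving the others to their optimal values, and then move the held coordinate. This uses $n\ge2$. On each cube, $\psi$ is within $Cnr^2/8$ of an affine function. So two boundary points with $\psi\le E$ are joined along the boundary within $\{\psi\le E+Cnr^2\}$.

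Follow the given path. On meeting a cube, stop if the endpoint of the path lies in it. Otherwise go around it to the last point of the path in that cube, and continue. Each detour begins and ends on the original path, so the errors do not accumulate.
\end{proof}

\begin{lemma}[Typical starts]\label{lem:typical}
There are $R,c_2,c_3>0$, depending only on $\X,C,\eps$, such that the following hold for every $\psi\in\Pot_C$.
\begin{enumerate}
\item For every Borel set $J\subset\R$, the points of $\X$ with $\|\partial_\x\psi\|\ge\eps$ and $\psi\in J$ have volume at most $c_2|J|$.
\item For every $\delta>0$, there is a set of volume at most $\eps/4+c_3\delta$ outside which every $\x_0\in\X$ with $\|\partial_\x\psi(\x_0)\|\ge\eps$ has this property: if $\|\z-\x_0\|\le R/8$ and $\psi(\z)\le E_0-3\delta$, where $E_0=\psi(\x_0)$, then
\[
A_\psi(\z,E_0-3\delta)\le A_\psi(\x_0)+\eps/4 .
\]
\end{enumerate}
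\end{lemma}
\begin{proof}
Cover $\X$ by finitely many coordinate cubes of diameter at most $\eps/(2C\sqrt n)$. If such a cube meets $\{\|\partial_\x\psi\|\ge\eps\}$, one partial derivative has modulus at least $\eps/(2\sqrt n)$ throughout it. Fubini's theorem gives (1).

For (2), choose $R\le\eps/(8C)$ such that the points of $\X$ within $2R$ of $\partial\X$ have volume at most $\eps/4$, and discard them. Let $D\subset\X$ be finite and $R/8$-dense. For each $\x'\in D$, monotonicity gives
\[
\int_\R\big[A_\psi(\x',E-3\delta)-A_\psi(\x',E)\big]\,dE\le6C\delta .
\]
The energies at which the integrand exceeds $\eps/4$ for some $\x'\in D$ thus have measure at most $24C|D|\delta/\eps$. By (1), discarding the starts with these energies costs volume at most $c_3\delta$.

For a remaining $\x_0$, write $\w=\partial_\x\psi(\x_0)$, and choose $\x'\in D$ within $R/8$ of $\x_0-R\w/\|\w\|$. Within $2R$ of $\x_0$, the gradient differs from $\w$ by at most $\|\w\|/4$. The segments from $\x_0$ and from $\z$ to $\x'$ lie in that ball, and their direction vectors differ from $-R\w/\|\w\|$ by at most $R/4$. The derivative of $\psi$ along either vector is therefore at most $(-1+\frac14+\frac5{16})R\|\w\|<0$. Consequently $A_\psi(\x_0)=A_\psi(\x',E_0)$ and $A_\psi(\z,E_0-3\delta)=A_\psi(\x',E_0-3\delta)$, which proves (2).
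\end{proof}

\section{Classical fabrics that approach the energy bound}\label{sec:main}

\begin{theorem}[Optimization up to the energy bound]\label{thm:main}
Let $\X\subset\R^n$ be bounded and open with $n\ge2$, and let $\beta>0$, $C\ge1$ and $0<\eps<1$. There is a smooth complete Riemannian metric $\M$ on $\X$, equal to a constant multiple of $\I$ outside a set of volume at most $\eps$, with the following property.

For every $\psi\in\Pot_C$ there is a set $N_\psi$ of volume at most $\eps$ such that, whenever $\x_0\in\X\setminus N_\psi$ and $\|\partial_\x\psi(\x_0)\|\ge\eps$, the solution of \eqref{eq:classical} released from rest at $\x_0$ satisfies
\[
A_\psi(\x_0)\le\liminf_{t\to\infty}\psi(\x(t))\le\limsup_{t\to\infty}\psi(\x(t))\le\lim_{t\to\infty}E(t)\le A_\psi(\x_0)+\eps .
\]
\end{theorem}
\begin{proof}
Only the last inequality needs proof. By \eqref{eq:energy} it is enough to reach $E\le A_\psi(\x_0)+\eps$ at one time. Every parameter below is chosen independently of $\psi$ and $\x_0$.

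\medskip\noindent\emph{Step 1: cells and plans.}
Choose $\theta$ with $c_n\theta\vol(\X)\le\eps/8$. Put a cell in each closed cube of the grid of side $r$ that is contained in $\X$. Let $\delta=\theta\eps r/12$ and $\kappa=\delta^2/(64C)$. Take $r$ so small that Lemma~\ref{lem:fall} applies, the cores cover all but volume $\eps/8$ of $\X$, and
\[
c_3\delta\le\eps/4,\qquad Cnr^2\le\delta,\qquad \sqrt n\,r\le R/8,\qquad C\sqrt n\,r+3\delta\le\eps/2 .
\]
Let $\U$ be $\X$ minus the cells. For the base point of each mouth of each cell, take a plan from Proposition~\ref{prop:search}. Use common values of $q$ and $d$, and make all centers distinct.

Discard the starts outside the cores and those excluded by Lemmas~\ref{lem:fall} and~\ref{lem:typical}(2). Their volume is at most $3\eps/4$. A remaining start with $\|\partial_\x\psi(\x_0)\|\ge\eps$ falls into a mouth whose base point $\z$ has $K(\z)\ge3\delta$. By Lemma~\ref{lem:typical}(2), a path in $\{K\ge3\delta\}$ joins $\z$ to a point with $\psi\le A_\psi(\x_0)+\eps/2$.

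Apply Lemma~\ref{lem:detour} to disjoint cubes that are slightly larger than the cells and contain no base point. It gives a path in $\U\cap\{K\ge2\delta\}$. By Proposition~\ref{prop:search}, a run from $\z$ therefore ends at a center $\z^*$ with
\begin{equation}\label{eq:goal}
\psi(\z^*)\le A_\psi(\x_0)+\eps/2+C\sqrt n\,r+2\delta\le A_\psi(\x_0)+\eps-\delta .
\end{equation}

\medskip\noindent\emph{Step 2: excluding near ties.}
Let $0<\tau\le q/4$. For fixed $\psi$, a coordinate of $\g(\z_\nu)$ has the form $c/(E_0-\psi(\z_\nu))$ with $|c|\le C$. For a threshold $u\in q(\mathbb Z+\frac12)$, the energies $E_0>\psi(\z_\nu)$ at which that coordinate is within $\tau$ of $u$ have measure at most
\[
\frac{2C\tau}{u^2-\tau^2}\le\frac{11C\tau}{q^2}.
\]
There are finitely many nodes, and finitely many thresholds with $|u|\le C/\kappa+q$. By Lemma~\ref{lem:typical}(1), we can choose $\tau$ so that the starts with such energies have volume at most $\eps/4$. Discard these too. The discarded starts form $N_\psi$, and we call the other starts with $\|\partial_\x\psi\|\ge\eps$ \emph{good}. For a good start the run is unique, and each of its choices satisfies
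\begin{equation}\label{eq:margin}
\|\g_\perp(\z_\nu)-q\jj\|_\infty\le q/2-\tau .
\end{equation}

\medskip\noindent\emph{Step 3: layout.}
Place a junction of size $\ell$ at each internal node and a terminal of size $\ell$ at each leaf. Take $\ell$ so small that Lemma~\ref{lem:read} applies with $c_1\ell\le\tau/2$. We also require the boxes to be disjoint, to lie in $\U$, and to be much smaller than both $d$ and the distance from the paths of the plans to $\partial\U$.

Give the child $\jj$ of a junction the mouth $[2\ell,5\ell]\times W'_\jj$ with window $W_\jj$. Both cubes are centered at $\ell^2q\jj$, with half-sides $\ell^2(q/2-\tau/4)$ and $\ell^2(q/2-\tau/2)$ respectively. These mouths are disjoint and, for small $\ell$, lie in $\|\y\|_\infty<\ell/2$. The root of each plan uses the mouth of the cell to which the plan belongs.

For each node choose a smooth embedded arc that starts along the axis of its mouth and ends with the segment $-2\ell\le\sigma\le-\ell$ of the axis of its box. In between, the arc avoids all boxes and cells, and stays within $d/2$ of the path of the node. For a root, that path is preceded by the segment from the mouth to the base point. Such arcs exist because the boxes are small, disjoint, and have connected boundaries.

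For $n\ge3$, a small perturbation makes the arcs disjoint. For $n=2$, we arrange that they meet only in finitely many double points, near which they are straight and orthogonal. Choose $\rho<\ell/2$ so small that the tubes meet other components only at their own two ends and at these double points. We also require the squares of Lemma~\ref{lem:cross} to be disjoint, to lie in the straight parts, and to meet no third component. The tubes and squares are to stay within $d/2$ of the arcs. Build the roads with accuracy $\rho_1<\min(\rho/2,\ell^3)$.

Let $\G$ be the sum of the terms of all cells, junctions, terminals and roads, modified at the double points by Lemma~\ref{lem:cross}. For now the terminals have $\mu=1$. Where a road overlaps the component at one of its ends, both terms are multiples of the same $\e\e^T$, and their sum is positive along the integral curves from the window. Thus Lemma~\ref{lem:guide} applies along the whole road, apart from crossings. Roads vanish on the cores, on the layers used in Lemma~\ref{lem:fall}, and on the part $-\ell\le\sigma\le2\ell$ of each junction and terminal. For a good start, $K\ge3\kappa$ on all mouths, tubes, crossings and boxes used by its run.

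\medskip\noindent\emph{Step 4: the undamped solution follows the run.}
We choose the junction parameters from the roots outward. Suppose that every good start whose run contains the node $\nu$ enters the window leading to $\nu$ with $\|\p\|\le P_\nu$. Suppose also that $P_\nu$ depends only on the layout and on the parameters of the ancestors of $\nu$, provided $\omega$ is small enough. For a root this is Lemma~\ref{lem:fall}.

By Lemma~\ref{lem:guide} and Gr\"onwall's inequality, and by Lemma~\ref{lem:cross} if $n=2$, the solution follows the road. It arrives at $\sigma=-\ell$ in the box of $\nu$ with $\|\y\|\le\rho_1<\ell^3$ and $\|\p\|\le P'_\nu$. This holds for all $\omega$ below a positive threshold. The bound $P'_\nu$ depends neither on $\omega$ nor on the parameter $\mu_\nu$ of the box.

If $\nu$ is a junction, choose $\mu_\nu$ with
\[
\sqrt{\mu_\nu}\,(P'_\nu+1)\le\ell^2 .
\]
By Lemma~\ref{lem:read} and \eqref{eq:margin}, the solution enters the window $W_\jj$ of the child selected by the run, with bounded momentum. This continues the induction. When all $\mu_\nu$ are chosen, fix $\omega$ below the finitely many thresholds.

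Every good start now reaches $\sigma=-\ell/2$ in the terminal at $\z^*$. The time taken is bounded and the solution stays in a compact subset of $\X\times\R^n$, uniformly in $\psi$ and $\x_0$.

\medskip\noindent\emph{Step 5: damping and terminals.}
By Lemma~\ref{lem:perturb}, there is a damping rate $\beta'>0$ so small that every good start still arrives in its terminal, with
\[
-\ell<\sigma<-\ell^2,\qquad \|\y\|<\ell/2,\qquad p_\sigma>0,\qquad K\ge2\kappa,
\]
and without having met the part $\sigma\ge-\ell^2$ of any terminal. We may therefore change the parameter $\mu$ of the terminals without affecting the motion so far.

Since $|E|\le C$, Equation~\eqref{eq:energy} shows that $K>\kappa$ can persist for time at most $T_1=C/(\beta'\kappa)$. During that time Lemma~\ref{lem:guide} moves the solution forward with $\y$ constant, and its speed on $0\le\sigma\le\ell$ is at most $2\sqrt{C\mu}$. Choose $\mu$ with $2\sqrt{C\mu}\,T_1<\ell$. Then $K$ falls to $\kappa$ inside the terminal. At that moment
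\begin{equation}\label{eq:final}
E\le\psi(\z^*)+Cd+\kappa\le\psi(\z^*)+2\kappa .
\end{equation}
The elapsed time is again uniformly bounded, and so is the momentum, by Lemma~\ref{lem:guide}.

\medskip\noindent\emph{Step 6: a genuine metric.}
Choose a smooth function $u$ on $\X$ with $0\le u\le\dist(\cdot,\partial\X)^2$ that vanishes exactly on the cores. For $\eta>0$, the cometric $\G_\eta=\G+\eta u\I$ is positive definite and equals $\I$ on the cores. Since $\G$ has compact support, $\G_\eta^{-1}\succeq\eta^{-1}\dist(\cdot,\partial\X)^{-2}\I$ near $\partial\X$, so this metric is complete. By Lemma~\ref{lem:perturb}, for small $\eta$ the bound \eqref{eq:final} holds for $\G_\eta$ with $3\kappa$ in place of $2\kappa$. As $3\kappa\le\delta$, Equation~\eqref{eq:goal} gives $E\le A_\psi(\x_0)+\eps$.

Finally, let $k=\beta/\beta'$. If $(\x(t),\p(t))$ solves \eqref{eq:ham} for $(\G_\eta,\beta')$, then $(\x(kt),\p(kt)/k)$ solves it for $(k^2\G_\eta,\beta)$, with the same energies. The metric $\M=(k^2\G_\eta)^{-1}$ has all the stated properties.
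\end{proof}

\begin{remark}
The last step shows why $\beta$ is arbitrary: a lighter particle completes its search before damping has had time to act. Equivalently, one can take $\M=\I$ outside a set of volume $\eps$ and use the small damping rate $\beta'$.
\end{remark}

\begin{corollary}[One sequence of metrics for all potentials]\label{cor:sequence}
For $\X$ and $\beta$ as above, there is a sequence of smooth complete metrics $\M_k$ with the following properties for every $\psi\in C^2(\R^n)$.
\begin{enumerate}
\item For almost every noncritical $\x_0\in\X$, the limiting energy of the solution released from rest under $\M_k$ tends to $A_\psi(\x_0)$ as $k\to\infty$.
\item Suppose $\psi$ has a unique minimizer $\x^*$ on $\overline\X$, which lies in $\X$ and has a nonsingular Hessian. For almost every noncritical $\x_0$ joined to $\x^*$ within $\X\cap\{\psi\le\psi(\x_0)\}$, that solution converges to $\x^*$ for all sufficiently large $k$, where the threshold may depend on $\psi$ and $\x_0$.
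\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with $C=k$ and $\eps=2^{-k}$. After a cutoff away from $\overline\X$, the potential lies in $\Pot_k$ for large $k$. The exceptional volumes are summable, so the Borel--Cantelli lemma gives (1).

For small $c>0$, the set $\overline\X\cap\{\psi\le\psi(\x^*)+c\}$ is a compact subset of $\X$ whose only critical point is $\x^*$. By (1), for large $k$ the energy falls below $\psi(\x^*)+c$, which confines the solution to that set with bounded momentum. By \eqref{eq:energy} and LaSalle's invariance principle \cite{khalil}, it approaches the largest invariant subset of $\{\p=\mathbf 0\}$ over that set, which is $(\x^*,\mathbf 0)$.
\end{proof}

\section{Limits of the result}\label{sec:limits}

Let $B_0,B_1\subset\X$ be disjoint closed balls. Let $\psi\ge-1$ be smooth and negative exactly in their interiors. Let $\phi_i\ge0$ be smooth, with maximum $1$ and compact support in the interior of $B_i$. Consider the tasks
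\[
\psi_s=\psi-4(1-s)\phi_0-4s\phi_1,\qquad 0\le s\le1 .
\]

\begin{proposition}[Exceptions and inertia are necessary]\label{prop:limits}
Fix any smooth complete metric $\M$ and any $\beta>0$. Suppose $\psi(\x_0)>0$, and that $\x_0$ is joined to both balls within $\X\cap\{\psi\le\psi(\x_0)\}$.
\begin{enumerate}
\item For some $s\in[0,1]$, the solution of \eqref{eq:classical} for $\psi_s$ released from rest at $\x_0$ has limiting energy at least $A_{\psi_s}(\x_0)+2$.
\item For at least one $s\in\{0,1\}$, the gradient flow $\xd=-\M^{-1}\partial_\x\psi_s$ from $\x_0$ satisfies $\psi_s(\x(t))\ge A_{\psi_s}(\x_0)+3$ at all times.
\end{enumerate}
\end{proposition}
\begin{proof}
We have $A_{\psi_s}(\x_0)\le-2$ for all $s$, and $A_{\psi_s}(\x_0)\le-4$ for $s\in\{0,1\}$. Let $S_i$ be the set of $s$ for which the solution is at some time in $B_i$ with $E<0$. Such a solution never leaves $B_i$, so $S_0$ and $S_1$ are disjoint. They are open by continuous dependence. If (1) failed, they would cover $[0,1]$. We would also have $0\in S_0$ and $1\in S_1$, because $\psi_0\ge-1$ outside $B_0$ and $\psi_1\ge-1$ outside $B_1$. This contradicts connectedness.

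The gradient flows of $\psi_0$ and $\psi_1$ coincide until they meet the support of some $\phi_i$. The potential is negative there, so neither flow leaves $B_i$ afterwards, and $\psi_{1-i}\ge-1$ throughout the flow of $\psi_{1-i}$. If they never meet either support, both potentials stay at least $-1$.
\end{proof}

For suitable $\psi$ and $C$, all these tasks lie in $\Pot_C$, and the starts in question include a fixed open set on which the gradient is bounded away from zero. Part (1) then shows that $N_\psi$ cannot always be empty in Theorem~\ref{thm:main}. Part (2) shows that, for every metric, gradient flow fails on at least half of that open set for one of two fixed tasks.

\section{Conclusions}

For $C^2$-bounded potentials on a bounded domain of dimension at least two, energy is essentially the only limit on what a task-independent fabric can achieve from rest. A mass matrix that depends on position alone comes within any tolerance of that limit, from all starts that are not nearly critical apart from a set of small volume. Heavy directions guide the motion, their momenta record the force, and the position of the particle holds the history of the search.

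The construction is far from practical. Its search trees are enormous, its masses span a nested sequence of scales, and we give no useful bound on its complexity or running time. Two questions remain open here. One is how the conditioning of the metric must grow as the tolerance shrinks. The other is whether a scalar mass $\M(\x)=m(\x)\I$ already suffices.

\begin{thebibliography}{99}
\small
\bibitem{agr} H. Attouch, X. Goudou and P. Redont. The heavy ball with friction method, I. The continuous dynamical system. \emph{Communications in Contemporary Mathematics} 2, 2000.
\bibitem{ecd} G. B. De Luca and E. Silverstein. Born--Infeld (BI) for AI: Energy-conserving descent (ECD) for optimization. \emph{ICML}, 2022. arXiv:2201.11137.
\bibitem{ft} E. Fredkin and T. Toffoli. Conservative logic. \emph{International Journal of Theoretical Physics} 21, 1982.
\bibitem{gh} S. Geman and C.-R. Hwang. Diffusions for global optimization. \emph{SIAM Journal on Control and Optimization} 24, 1986.
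\bibitem{griewank} A. O. Griewank. Generalized descent for global optimization. \emph{Journal of Optimization Theory and Applications} 34, 1981.
\bibitem{dims} A. K. Jacobsen, L. U. Jakobsen, J. M. Gegenfurtner and G. Arvanitidis. Don't stop me yet: Sampling loss minima via dissipative Riemannian mechanics. arXiv:2605.15459, 2026.
\bibitem{khalil} H. K. Khalil. \emph{Nonlinear Systems}, third edition. Prentice Hall, 2002.
\bibitem{khatib} O. Khatib. Real-time obstacle avoidance for manipulators and mobile robots. \emph{International Journal of Robotics Research} 5, 1986.
\bibitem{montgomery} R. Montgomery. \emph{A Tour of Subriemannian Geometries, Their Geodesics and Applications}. American Mathematical Society, 2002.
\bibitem{moore} C. Moore. Unpredictability and undecidability in dynamical systems. \emph{Physical Review Letters} 64, 1990.
\bibitem{polyak} B. T. Polyak. Some methods of speeding up the convergence of iteration methods. \emph{USSR Computational Mathematics and Mathematical Physics} 4, 1964.
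\bibitem{medium} N. Ratliff and K. Van Wyk. Fabrics: A foundationally stable medium for encoding prior experience. arXiv:2309.07368, 2023.
\bibitem{fabrics} N. D. Ratliff, K. Van Wyk, M. Xie, A. Li and M. A. Rana. Optimization fabrics. arXiv:2008.02399, 2020.
\bibitem{rk} E. Rimon and D. E. Koditschek. Exact robot navigation using artificial potential functions. \emph{IEEE Transactions on Robotics and Automation} 8, 1992.
\bibitem{dynamic} M. Spahn, M. Wisse and J. Alonso-Mora. Dynamic optimization fabrics for motion generation. arXiv:2205.08454, 2022.
\bibitem{tao} T. Tao. On the universality of potential well dynamics. \emph{Dynamics of Partial Differential Equations} 14, 2017.
\bibitem{geometric} K. Van Wyk et al. Geometric fabrics: Generalizing classical mechanics to capture the physics of behavior. arXiv:2109.10443, 2021.
\end{thebibliography}

\end{document}
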